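# Transition Histograms and Antialiasing: the Limits of Scale Invariance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Transition histograms were introduced in [Chapelle, 1998] as an input for image classification with Support Vector Machines. Bin $p$ counts how often the signal rises through the grey level $p$. One argument given in their favour is scale invariance. The report shows a one-dimensional signal whose histogram survives antialiasing and subsampling, and then uses the histogram on images at several resolutions. We ask how much of this invariance holds for all grey-level images.

Intuitively, half of it cannot hold: smoothing erases fine texture, so a bin can drop to zero. The other half says that smoothing should not *create* transitions. For the Gaussian filter in dimension one, this is a classical theorem. In dimension $d\ge2$ a bin is half the perimeter of a level set, and the situation changes. With counts expressed in the units of the original image, we prove three results.

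- **No linear filter has this property.** On images with $L$ grey levels, every filter, once it is wide enough, can multiply the largest bin by a factor of order $L^{1-1/d}$. For ordinary images this is $\sqrt L$.
- **The Gaussian filter reaches this limit**, up to a constant depending on $d$, whenever its width is at least the subsampling step. Each new bin is bounded by the old bins with weights $(1+|j-p|)^{-1/d}$, and this exponent is optimal. In particular, blurring a shape with a Gaussian of any width and thresholding at $1/2$ multiplies its perimeter by at most a constant.
- **Standard filters with compact support have no such bound.** For the box filter, the B-splines and the Gaussian truncated at two or more standard deviations, the factor is unbounded already on planar black-and-white images, as the width grows relative to the subsampling step.

Section 2 defines the histogram and the change of scale. Section 3 reviews earlier work and states the bounds. The proofs are in appendices A to C.

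## 2 Transition histograms

### 2.1 Images and level sets

An image is a map $u:\mathbb Z^d\to\{0,\dots,L-1\}$ which is constant outside a finite set. We assume $d\ge2$ and $L\ge2$. As in [Chapelle, 1998, section 3.4.3], the histograms of the different axes are added.

**Definition 1** *The transition histogram of $u$ is*

$$H_p(u)=\mathrm{Card}\{(n,l):\ u(n)\le p<u(n+e_l)\},\qquad 0\le p\le L-2,$$

*where $n\in\mathbb Z^d$ and $e_1,\dots,e_d$ is the canonical basis.*

We also regard $u$ as a function on $\mathbb R^d$, constant on the unit cube centered at each pixel. On every line of pixels there are as many upward as downward transitions, so that

$$2H_p(u)=\mathrm{Per}\{u>p\}.\tag{1}$$

### 2.2 Antialiasing and subsampling

A *filter* is a real integrable function $k$ on $\mathbb R^d$ with $\int k=1$. At width $\sigma$ it becomes $k_\sigma(x)=\sigma^{-d}k(x/\sigma)$. Given an integer step $1\le m\le\sigma$, the reduced image $Tu$ is obtained by rounding $(k_\sigma*u)(mn)$ to a nearest integer, for each $n\in\mathbb Z^d$. The case $m=1$ is smoothing without subsampling.

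A face of a reduced pixel has area $m^{d-1}$. The quantity to be compared with $H_p(u)$ is therefore

$$\widetilde H_p(u)=m^{d-1}H_p(Tu).$$

Exact scale invariance would mean $\widetilde H_p(u)=H_p(u)$.

Example: let $k$ be the box filter and $\sigma=m$, so that $T$ averages blocks. Take one pixel of value $h=m^d$ on a black background. It becomes one pixel of value 1. Thus $H_0(u)=d$, whereas $\widetilde H_0(u)=d\,h^{1-1/d}$.

## 3 Bounds on the transition histogram

### 3.1 Introduction

In dimension one, Gaussian convolution never increases the number of crossings of a level [Schoenberg, 1950]. Properties of this kind are at the origin of scale-space filtering [Babaud et al., 1986]. They are known to fail in higher dimension. Smoothing can create extrema [Lifshitz and Pizer, 1990], and the measure of the zero set of a solution of a parabolic equation need not decrease with time [Huang and Jiang, 2024].

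Two kinds of upper bounds are available.

The first kind comes from the coarea formula. A nonnegative filter does not increase total variation, so it does not increase the perimeter of the level sets *on average over the level*. This is how [Neeman, 2014] finds one good threshold for a blurred shape. It says nothing about a prescribed threshold, near which the blurred image may be almost flat. For the blur-and-threshold scheme of [Merriman et al., 1994], the quantity known to decrease is a nonlocal substitute for the perimeter [Esedoglu and Otto, 2015].

The second kind concerns a prescribed level. The zero set of a solution of the heat equation is bounded in terms of the growth or the frequency of that solution [Lin, 1991, Han and Lin, 1994]. These quantities can be arbitrarily large, and the bounds do not involve the perimeter of the initial level sets.

We know of no earlier bound, in dimension two or more, on the perimeter at a prescribed level by a constant multiple of the initial perimeter.

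### 3.2 A lower bound for all filters

The example of section 2.2 is not a defect of the box filter.

**Theorem 1** *For every filter $k$ there is $c>0$ with the following property. For all integers $h,m\ge1$ and all sufficiently large $\sigma$, some nonconstant image with values in $\{0,h\}$ satisfies*

$$\widetilde H_0(u)\ \ge\ c\,h^{1-1/d}\,H_0(u).$$

Proof: in appendix A.

The nonzero bins of this image are $H_0=\dots=H_{h-1}$. Taking $h=L-1$, the largest bin is multiplied by at least $c(L-1)^{1-1/d}$.

More generally, suppose that $\widetilde H_p(u)\le\sum_jw_{|j-p|}H_j(u)$ holds for all images and all widths. Then the weights must satisfy

$$w_0+\dots+w_{h-1}\ \ge\ c\,h^{1-1/d},\qquad 1\le h\le L-1.\tag{2}$$

### 3.3 The Gaussian filter

Let $G(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$. The next theorem is the main result.

**Theorem 2** *There is a constant $C$, depending only on $d$, such that for the filter $G$, every image $u$, every bin $p$ and all $1\le m\le\sigma$,*

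$$\widetilde H_p(u)\ \le\ C\sum_j\frac{H_j(u)}{(1+|j-p|)^{1/d}}\tag{3}$$

*and*

$$\widetilde H_p(u)\ \le\ C\,L^{1-1/d}(\log L)\,H_p(u).\tag{4}$$

Proof: in appendix B.

The first $h$ weights in (3) add up to at most $2h^{1-1/d}$. They therefore meet the necessary condition (2) up to a constant, for all $h$ at once. In particular,

$$\max_p\widetilde H_p(u)\le 4C\,L^{1-1/d}\max_pH_p(u),$$

and by theorem 1 no filter has a better dependence on $L$. Inequality (4) compares each bin with itself. It matches theorem 1 only up to the factor $\log L$.

The proof does not use the pixel structure, and it also gives a statement about arbitrary shapes.

**Theorem 3** *For every set $E\subset\mathbb R^d$ of finite perimeter, every $\sigma>0$ and every $0<\theta<1$,*

$$\mathrm{Per}\{G_\sigma*\mathbf 1_E>\theta\}\ \le\ \frac{C}{\min(\theta,1-\theta)^{1-1/d}}\ \mathrm{Per}(E),$$

*where $C$ depends only on $d$.*

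Proof: in appendix B.

For $\theta=1/2$, this is the one-dimensional theorem on level crossings, extended to shapes in any dimension at the price of a constant. The small cube of appendix A, with $h=1/(2\theta)$, shows that the power of $\theta$ is the right one.

The proof combines two known principles. An analytic function which is not too small has few zeros, by Jensen's formula, as in [Donnelly and Fefferman, 1988] and [Lin, 1991]. A function without low frequencies changes sign along a large set, as in [Steinerberger, 2020]. We link them through a radius $r$, read off the variation of the image around each zero. In units of $\sigma$, the old boundary and the bound on the new boundary inside this radius are both of order $r^{d+1}$.

### 3.4 Filters with compact support

One might expect any reasonable approximation of the Gaussian to satisfy theorem 2. It does not.

**Theorem 4** *Let $d=2$ and $k(x)=\kappa(x_1)\kappa(x_2)$, where $\kappa$ is one of the following:*

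*(a) a bounded function with compact support such that $\sum_{n\in\mathbb Z}\kappa(x-n)=1$ almost everywhere;*

*(b) the standard Gaussian restricted to $[-A,A]$, with $A\ge2$, and normalized to have integral 1.*

*For every $M$, every $m$ and all sufficiently large $\sigma$, some nonconstant image with values in $\{0,1\}$ satisfies $\widetilde H_0(u)\ge M\,H_0(u)$.*

Proof: in appendix C.

Condition (a) is the usual requirement that a resampling filter reproduce constants. It holds for the box filter, the tent filter and all B-splines.

In these examples the blurred image stays very close to the threshold on a whole region. Theorem 2 says that, with the exact Gaussian, such near-ties cannot be exploited.

The examples need a large ratio $\sigma/m$, and in case (b) a very large one. They do not concern block averaging, for which $\sigma=m$.

### 3.5 Choice of the filter

Figure 1 summarizes the results for planar images.

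| Filter | Black and white | $L$ grey levels |
|---|---|---|
| Any filter | at least a constant | at least $c\sqrt L$ |
| Gaussian | bounded | of order $\sqrt L$ |
| Box, B-splines | unbounded | unbounded |
| Truncated Gaussian, $A\ge2$ | unbounded | unbounded |

Figure 1: *Worst-case factor by which the largest bin is multiplied, over all images and all $1\le m\le\sigma$*

## 4 Conclusion

We have determined, up to a constant, how much linear antialiasing must be allowed to inflate a transition histogram. For planar images the factor on the largest bin is $\sqrt L$. The Gaussian achieves it at every width not smaller than the subsampling step, whereas the box, the B-splines and the truncated Gaussian achieve no finite factor.

We have not tried to optimize the constants. We do not know whether the logarithm in (4) is needed, or whether some filter with compact support satisfies theorem 2. Color transition histograms are not covered.

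## A Proof of theorem 1

We first show how to turn a continuous example into an image. All boxes are bounded and half-open, with sides parallel to the axes.

Let $E$ be a finite union of boxes, and put

$$v=h\,k*\mathbf 1_E,\qquad u_\sigma(n)=h\,\mathbf 1_E(n/\sigma).$$

Fix an axis. For a line $\ell$ parallel to it, let $\nu(\ell)$ be the supremum of the integers $J$ such that $\ell$ carries points $a_1<b_1<\dots<a_J<b_J$ with $v(a_j)<1/2<v(b_j)$ for all $j$. These lines are parametrized by $\mathbb R^{d-1}$.

**Lemma 1** *For fixed $m$ and $\sigma\to\infty$,*

$$\sigma^{1-d}H_0(u_\sigma)\to\tfrac12\mathrm{Per}(E),\qquad \liminf\ \sigma^{1-d}\widetilde H_0(u_\sigma)\ge\int\nu(\ell)\,d\ell .$$

Proof: The first limit follows from (1), since pixelation moves each face of $E$ by $O(1/\sigma)$.

The function $u_\sigma(\sigma x)$ differs from $h\mathbf 1_E(x)$ on a set whose measure tends to zero. Hence $(k_\sigma*u_\sigma)(\sigma x)$ converges uniformly to the continuous function $v$. The image $Tu_\sigma$ samples this function on a grid of mesh $m/\sigma$.

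Given $\ell$ and a finite $J\le\nu(\ell)$, the grid line nearest to $\ell$ therefore has at least $J$ transitions through level 0 when $\sigma$ is large. Each grid line is nearest to a set of lines of measure $(m/\sigma)^{d-1}$. Fatou's lemma gives the second inequality. ∎

Now choose $A>0$ such that $\{Ak>1\}$ has positive measure, and call this measure $2V$. Let $E$ be the centered cube of volume $A/h$.

As $h\to\infty$, the function $v$ tends to $Ak$ in $L^1$. So for $h\ge h_0$ the open set $\{v>1/2\}$ has measure at least $V$. By the inequality of [Loomis and Whitney, 1949], its projection along one of the axes has measure at least $V^{1-1/d}$.

Since $v$ tends to zero at infinity, $\nu\ge1$ on every line which meets this set. We obtain

$$\int\nu(\ell)\,d\ell\ge V^{1-1/d},\qquad \tfrac12\mathrm{Per}(E)=d\,(A/h)^{1-1/d}.$$

Lemma 1 gives the theorem for $h\ge h_0$.

For the finitely many $h<h_0$, take a cube so large that $k*\mathbf 1_E(0)>1/2$. Then $\int\nu>0$, and it suffices to decrease $c$. ∎

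## B Proof of theorems 2 and 3

In this appendix $\beta=d/(d-1)$, and $C,c$ are positive constants depending only on $d$. We write $B(x,s)$ for the open ball of center $x$ and radius $s$, and $B_s=B(0,s)$. Both theorems follow from the next statement.

**Proposition 1** *Let $f$ be a bounded measurable function on $\mathbb R^d$ with $|f|\ge1$. Let $g$ be a locally integrable function with the same sign as $f$, such that $|g|^\beta\ge|f|$ and the variation measure $\mu=|Dg|$ is finite. For $0<m\le\sigma$, the number of edges of the grid $m\mathbb Z^d$ which contain a zero of $U=G_\sigma*f$ is at most*

$$C\,\Lambda\,m^{1-d}\,\mu(\mathbb R^d).$$

*Here $\Lambda=1$ if $|g|^\beta=|f|$, and $\Lambda=1+\log\|f\|_\infty$ otherwise.*

### B.1 Small variation prevents cancellation

**Lemma 2** *Let $f,g$ be as in proposition 1. Let $t\in\mathbb R^d$ and $\delta,\eta>0$ satisfy*

$$\mu(B(t,s))\le\eta\,\delta^{-2}s^{d+1}\quad\text{for all } s\ge\delta .$$

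*There is a number $g_0$ such that, for every $K$ and every function $\phi$ with $0\le\phi(y)\le K\delta^{-d}(1+|y-t|/\delta)^{-d-5}$,*

$$\int|g-g_0|^\beta\phi\le CK\eta^\beta,\tag{5}$$

$$\int|f|\phi\le\Big|\int f\phi\Big|+CK\eta^\beta.\tag{6}$$

Proof: By translation and dilation we may take $t=0$ and $\delta=1$. Let $\bar g_s$ be the mean of $g$ on $B_s$, and let $g_0=\bar g_1$. The Sobolev–Poincaré inequality [Ambrosio et al., 2000, chapter 3] states that

$$\|g-\bar g_s\|_{L^\beta(B_s)}\le C\mu(B_s).$$

For $s\ge1$ it implies $|\bar g_{2s}-\bar g_s|\le Cs^{1-d}\mu(B_{2s})\le C\eta s^2$. For $s=1,2,4,\dots$ we thus have $|\bar g_s-g_0|\le C\eta s^2$, and

$$\int_{B_s}|g-g_0|^\beta\le C\eta^\beta s^{(d+1)\beta}\le C\eta^\beta s^{d+4}.$$

Summing over dyadic annuli gives (5).

Suppose that $g_0\ge0$. The negative part of $f$ then satisfies $f_-\le|g-g_0|^\beta$. Since $|f|=f+2f_-$, inequality (6) follows from (5). The case $g_0<0$ is symmetric. ∎

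### B.2 Zeros of an entire function on a grid

**Lemma 3** *Let $F$ be entire on $\mathbb C^d$, with $|F|\le M$ on the polydisc $\max_l|z_l|\le4\rho$. Suppose that $|F(z^*)|\ge Me^{-N}>0$ at a point with $\max_l|z^*_l|\le\rho$. In any translate of the grid $m\mathbb Z^d$ with $m\le\rho$, at most $CN(\rho/m)^{d-1}$ edges contain a zero of $F$ lying in $[-\rho,\rho]^d$.*

Proof: Put $\lambda=\log(M/|F|)\in[0,\infty]$ and $R=\rho/m\ge1$.

Fix all variables but one in the disc of radius $\rho$, and call the remaining variable $\zeta$. Let $|\zeta^*|\le\rho$ and $\lambda^*=\lambda(\zeta^*)$, and suppose first that $\lambda^*<\infty$.

By the Poisson–Jensen formula in the disc of radius $4\rho$, the function $\lambda$ is the sum of a nonnegative harmonic function and of the Green functions

$$\log\frac{|16\rho^2-\bar a\zeta|}{4\rho\,|\zeta-a|}$$

of the zeros $a$. For $|a|\le2\rho$ and $|\zeta|\le\rho$, such a term lies between $\log(7/6)$ and $\log(5\rho/|\zeta-a|)$. Evaluating at $\zeta^*$, we get

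$$\mathrm{Card}\{\text{zeros } a:\ |a|\le2\rho\}\le7\lambda^*.\tag{7}$$

The sum of all the other terms is nonnegative and harmonic in $|\zeta|<2\rho$. Harnack's inequality therefore gives, for $|\zeta|\le\rho$,

$$\lambda(\zeta)\le9\lambda^*+\sum_{|a|\le2\rho}\log\frac{5\rho}{|\zeta-a|}.\tag{8}$$

Let $\Gamma$ be an arithmetic progression of step $m$ in $[-\rho,\rho]$. It has at most $3R$ points. For each $j\ge0$, at most two of them are at a distance in $[jm,(j+1)m)$ from $\mathrm{Re}\,a$. So for each zero $a$ with $|a|\le2\rho$,

$$\sum_{\zeta\in\Gamma}\min\Big(\log\frac{5\rho}{|\zeta-a|},R\Big)\le2R+2\sum_{1\le j\le5R}\log\frac{5R}j\le12R.$$

Combining this with (7), (8) and the trivial bound $3R^2$, we obtain

$$\sum_{\zeta\in\Gamma}\min(\lambda(\zeta),R)\le CR\,\min(\lambda^*,R).\tag{9}$$

The trivial bound shows that (9) also holds when $\lambda^*=\infty$.

Now consider the grid line parallel to the first axis with other coordinates $x_2,\dots,x_d\in[-\rho,\rho]$. At most $4R$ of its edges meet the cube, and a zero belongs to at most two of its edges. By (7), it contributes at most

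$$14\min\big(\lambda(z_1^*,x_2,\dots,x_d),R\big)$$

edges. We sum over $x_2,\dots,x_d$ in turn, using (9) each time. The total is at most $CR^{d-1}\lambda(z^*)\le CR^{d-1}N$. The other axes are treated in the same way. ∎

### B.3 Proof of proposition 1

The statement is invariant under dilation, so let $\sigma=1$ and $m\le1$. The function $U$ extends to an entire function. For real $x$ and $w$,

$$U(x+iw)=e^{|w|^2/2}\int f(y)\,G(y-x)\,e^{iw\cdot(y-x)}\,dy.\tag{10}$$

Let $\varepsilon\in(0,1]$ be a small constant depending only on $d$. It is fixed by two conditions below, in which the constants $C$ do not depend on $\varepsilon$.

**Choice of the radius.** Consider a real zero of $U$, and move it to the origin. We claim that some $r\in\{1,2,4,\dots\}$ satisfies

$$\mu(B_r)>\varepsilon r^{d+1}.\tag{11}$$

Otherwise $\mu(B_s)\le\varepsilon(2s)^{d+1}$ for all $s\ge1$. Inequality (6), with $\delta=1$ and $\phi=G$, would then give

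$$1\le\int|f|G\le|U(0)|+C\varepsilon^\beta=C\varepsilon^\beta,$$

which is false for small $\varepsilon$.

Since $\mu$ is finite, there is a largest such $r$, and we choose it. By maximality,

$$\mu(B_s)\le\varepsilon(2s)^{d+1}\quad\text{for all } s\ge r.\tag{12}$$

**Upper bound on $U$.** We show that

$$|U(z)|\le e^{C\Lambda r^2}\quad\text{for }\max_l|z_l|\le20r.\tag{13}$$

By (10), $|U(x+iw)|\le e^{|w|^2/2}W(x)$, where $W=G*|f|$. The bound $W\le\|f\|_\infty$ proves (13) when $\Lambda=1+\log\|f\|_\infty$.

Suppose now that $|g|^\beta=|f|$. By (12), lemma 2 applies with $t=0$, $\delta=1$ and $\eta=(2r)^{d+1}$. As $U(0)=0$, inequality (6) gives $\int|g|^\beta G\le C\eta^\beta$. Together with (5), this gives $|g_0|\le C\eta$.

Next apply (5) to $\phi=G(\cdot-x)$, for which we can take $K=C(1+|x|)^{d+5}$. We obtain

$$W(x)\le C\eta^\beta(1+|x|)^{d+5}.$$

For $|x|\le20r\sqrt d$ this is polynomial in $r$, and (13) follows.

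**Lower bound on $U$.** By (12), the restriction of $\mu$ to $B_{2r}$ has mass at most $\varepsilon(4r)^{d+1}$. We apply the weak-type maximal inequality to this restriction. Since $B_r$ has volume $cr^d$, there is a point $t\in B_r$ such that

$$\mu(B(t,s))\le C\varepsilon\,r\,s^d\quad\text{for } 0<s\le r.$$

For $s\ge r$, inequality (12) gives $\mu(B(t,s))\le\mu(B_{2s})\le\varepsilon(4s)^{d+1}$. These two bounds imply

$$\mu(B(t,s))\le C\varepsilon\,r^2s^{d+1}\quad\text{for all } s\ge1/r.$$

So lemma 2 applies at $t$, with $\delta=1/r$ and $\eta=C\varepsilon$.

Let $q=2d+4$ and

$$\psi(y)=\prod_{l=1}^d\left(\frac{\sin(y_l/q)}{y_l/q}\right)^{q}.$$

We have $0\le\psi(y)\le C(1+|y|)^{-d-5}$. Moreover $\psi(y)=\mathbb E\,e^{i\xi\cdot y}$ for a random vector $\xi\in[-1,1]^d$, whose coordinates are sums of $q$ independent uniform variables on $[-1/q,1/q]$.

Define the probability density

$$\phi(y)=Z^{-1}G(y-t)\,\psi(r(y-t)).$$

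Integrating over $|y-t|\le1/r$ shows that $Z\ge cr^{-d}$. Hence $\phi$ satisfies the condition of lemma 2 with $K=C$. Since $|f|\ge1$, inequality (6) yields, for small $\varepsilon$,

$$\Big|\int f\phi\Big|\ge1-C\varepsilon^\beta\ge\tfrac12 .$$

On the other hand, (10) gives

$$Z\int f\phi=\mathbb E\Big[e^{-r^2|\xi|^2/2}\,U(t+ir\xi)\Big].$$

There is therefore a complex point $z^*$ such that

$$\max_l|z_l^*|\le2r,\qquad |U(z^*)|\ge c\,r^{-d}.\tag{14}$$

**Covering.** By (13) and (14), lemma 3 applies with $\rho=5r$ and $N=C\Lambda r^2$. Taking (11) into account, the number of edges which contain a zero of $U$ lying in $B_{5r}$ is at most

$$C\Lambda\,r^{d+1}m^{1-d}\ \le\ C\varepsilon^{-1}\Lambda\,m^{1-d}\mu(B_r).\tag{15}$$

We have thus attached to each real zero $x$ a ball $B(x,r(x))$ for which (15) holds. The radii are bounded, because of (11). By Vitali's covering lemma, there is a disjoint subfamily whose five-fold enlargements cover all the zeros. Summing (15) over this subfamily proves the proposition. ∎

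### B.4 Application to images and shapes

For theorem 2, take $f=2(u-p)-1$. Its values are odd integers, so $1\le|f|\le2L$.

Consider a transition of $Tu$ through level $p$. The function $G_\sigma*u$ is at most $p+1/2$ at one end of the corresponding edge of $m\mathbb Z^d$, and at least $p+1/2$ at the other end. This edge therefore contains a zero of $G_\sigma*f$. By proposition 1,

$$\widetilde H_p(u)\le C\Lambda\,|Dg|(\mathbb R^d).$$

First choose $g=\mathrm{sgn}(f)|f|^{1/\beta}$, so that $\Lambda=1$. When $u$ goes from $j$ to $j+1$, the function $g$ increases by 2 if $j=p$. Otherwise it increases by

$$(2n+1)^{1/\beta}-(2n-1)^{1/\beta}\le2n^{-1/d},\qquad n=|j-p|.$$

By (1), it follows that

$$|Dg|(\mathbb R^d)\le8\sum_j(1+|j-p|)^{-1/d}H_j(u),$$

which proves (3).

Next choose $g=(2L)^{1/\beta}\mathrm{sgn}(f)$. Then $|Dg|(\mathbb R^d)=4(2L)^{1/\beta}H_p(u)$ and $\Lambda\le C\log L$, which proves (4).

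For theorem 3, put $\theta'=\min(\theta,1-\theta)$, and take

$$f=(\mathbf 1_E-\theta)/\theta',\qquad g=\mathrm{sgn}(f)|f|^{1/\beta}.$$

Then $|f|\ge1$, $\Lambda=1$ and $|Dg|(\mathbb R^d)\le2\theta'^{-1/\beta}\mathrm{Per}(E)$.

Let $E_m$ be the union of the cubes of side $m$ centered at the points of $m\mathbb Z^d$ where $U>0$. Each boundary face of $E_m$ is crossed by an edge containing a zero of $U$. By proposition 1, for all $m\le\sigma$,

$$\mathrm{Per}(E_m)\le C\theta'^{-1/\beta}\mathrm{Per}(E).$$

The real zero set of $U$ has measure zero: it is either empty, or $U$ is analytic and not identically zero by (14). So $E_m$ converges locally in measure to $\{U>0\}=\{G_\sigma*\mathbf 1_E>\theta\}$ as $m\to0$. The perimeter is lower semicontinuous under this convergence [Ambrosio et al., 2000, chapter 3], and the theorem follows. ∎

## C Proof of theorem 4

Here the constants may depend on $\kappa$. By lemma 1 with $h=1$, it is enough to construct finite unions of boxes $E_\tau$ with bounded perimeters, for which $\int\nu(\ell)\,d\ell$ over horizontal lines is unbounded. We use stripes of varying width, as in line halftoning.

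Suppose that $\kappa$ is supported in $[-A,A]$, and let $Q=[-A-1,A+1)^2$. For $x\in[-1,1]^2$, the value $k*\mathbf 1_E(x)$ depends only on $E\cap Q$.

For $0<\tau<1/4$, let $s$ be the square wave of period $\tau$ with values $\pm1$, and put $S=\kappa*s$. The function $S$ is continuous and $\tau$-periodic, and has mean zero. Its first Fourier coefficient has modulus $\frac2\pi|\hat\kappa(2\pi/\tau)|$, where $\hat\kappa(\omega)=\int\kappa(x)e^{-i\omega x}dx$. The positive and negative parts of $S$ have the same mean, so

$$\max S\ge\tfrac1\pi|\hat\kappa(2\pi/\tau)|,\qquad \min S\le-\tfrac1\pi|\hat\kappa(2\pi/\tau)|.\tag{16}$$

The graph of $\tau s$, with its vertical segments included, has length $O(1)$ over each unit interval. This is why the two families below have bounded perimeters.

**Case (a).** Let $\{y_2\}$ denote the fractional part of $y_2$, and set

$$E_\tau=\big\{y\in Q:\ \{y_2\}<\tfrac12+\tau s(y_1)\big\}.$$

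The integer translates of $\kappa$ add up to 1. So for $0\le\alpha\le1$ and every $x_2$,

$$\int\kappa(x_2-y_2)\,\mathbf 1_{\{y_2\}<\alpha}\,dy_2=\alpha .$$

On $[-1,1]^2$ we therefore have

$$k*\mathbf 1_{E_\tau}(x)=\tfrac12+\tau S(x_1).$$

The function $\hat\kappa$ is entire and $\hat\kappa(0)=1$, so there are arbitrarily small $\tau$ with $\hat\kappa(2\pi/\tau)\ne0$. For these values, (16) gives $\nu\ge c/\tau$ on every horizontal line with $|x_2|\le1$. Thus $\int\nu$ is unbounded.

**Case (b).** Let $b=\sqrt{2\log2}$, so that $\kappa(b)=\kappa(0)/2$ and $b<3/2$. Set

$$E_\tau=\{y\in Q:\ -b\le y_2<\tau s(y_1)\ \text{ or }\ y_2\ge b\}.$$

Let $\Phi(x)=\int_0^x\kappa$. The convolution of $\kappa$ with the indicator of $[a,\infty)$ is $\frac12+\Phi(x-a)$. On $[-1,1]^2$ we obtain

$$k*\mathbf 1_{E_\tau}(x)=\tfrac12+P(x_2)+D(x_2)\,S(x_1),$$

where

$$P(x)=\Phi(x+b)+\Phi(x-b)-\tfrac12\big(\Phi(x+\tau)+\Phi(x-\tau)\big),$$

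$$D(x)=\tfrac12\big(\Phi(x+\tau)-\Phi(x-\tau)\big).$$

For $|x|\le1/2$, all the arguments of $\Phi$ lie in a fixed compact subinterval of $(-2,2)$, on which $\kappa$ is smooth and positive. The function $P$ is odd, and

$$P'(0)=2\kappa(b)-\kappa(\tau)=\kappa(0)-\kappa(\tau)=O(\tau^2).$$

Consequently, for $|x|\le1/2$,

$$|P(x)|\le C(\tau^2|x|+|x|^3),\qquad D(x)\ge c\tau .\tag{17}$$

Two integrations by parts give

$$\hat\kappa(\omega)=2\kappa(A)\frac{\sin A\omega}{\omega}+O(\omega^{-2}).$$

Let $\tau$ tend to zero along the values for which $\sin(2\pi A/\tau)=1$. By (16) and (17), on each horizontal line with $|x_2|\le1/2$, the term $D(x_2)S(x_1)$ goes above $c\tau^2$ and below $-c\tau^2$ in every period.

By (17) again, $|P(x_2)|<c\tau^2$ for $|x_2|\le c'\tau^{2/3}$, provided $c'$ and $\tau$ are small enough. On each of these lines $\nu$ is at least of order $1/\tau$. Hence $\int\nu$ is at least of order $\tau^{-1/3}$, which is unbounded. ∎
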